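# Minimax $L_\infty$ estimation in high-dimensional multiplicative models beyond square-root sparsity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study multiplicative regression with $p$ predictors and $n$ observations under the least product relative error (LPRE) loss. Ming, Yang and Xia (2025) gave an $L_\infty$ error bound for an active set algorithm in this model, but its constant grows at least like the square root of the sparsity $q$. We propose a polynomial-time recursive score active set (RSAS) algorithm. For any sub-Gaussian random design and heteroscedastic errors with two moments, it reduces the $L_\infty$ norm of the population score to $O(\sqrt{\log p/n})$ in $O(\log n)$ iterations. If the linear predictor has a bounded second moment, this requires only $n\gtrsim\log p$, with no sparsity or eigenvalue condition. Sparse signals of arbitrary size require $n\gtrsim q\log p$ and a compatibility condition. The estimation error is then $O(L^{-1}\sqrt{\log p/n})$, where $L$ is a population invertibility constant that is dimension-free for standard designs. We prove matching lower bounds, including for the factor $L^{-1}$, and obtain the optimal rate under fewer than two moments. In an explicit example, the estimator is polynomially more accurate than the oracle LPRE estimator.

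**KEYWORDS** Multiplicative models; least product relative error; $L_\infty$ error; heavy tails; minimax rate

## 1. Introduction

Earnings, prices and failure times are positive, and errors in predicting them are naturally measured on a relative scale. Let $(X_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,y)\in\mathbb R^p\times(0,\infty)$, where
$$
y=\exp(X^\top\beta^*)\,\varepsilon. \tag{1}
$$
The error $\varepsilon$ is positive and may depend on $X$. We write $q=\|\beta^*\|_0$ and $\tilde\varepsilon=\varepsilon^{-1}-\varepsilon$. Up to an additive constant, the LPRE loss of K. Chen et al. (2016) and its expectation are
$$
F_n(\beta)=\frac1n\sum_{i=1}^n\varphi(X_i^\top\beta-\log y_i),\qquad F(\beta)=EF_n(\beta),\qquad \varphi(u)=e^u+e^{-u}. \tag{2}
$$
The true parameter minimizes $F$ when $E(X\tilde\varepsilon)=0$.

Several authors have combined this loss with variable selection. Hao et al. (2016) used an adaptive Lasso, and Y. Chen et al. (2024) used non-convex penalties. Ming et al. (2025) introduced the variable sorted active set (VSAS) algorithm for the $L_0$ penalty. Their Theorems 3.2 and 3.3 bound the $L_\infty$ error of its iterates by a geometrically decreasing term plus $O(L_1^{-1}\sqrt{\log p/n})$. They assume that $\tilde\varepsilon$ is sub-Gaussian. For an active set size $T\ge q$, their condition (C1) requires
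$$
L_1\|v\|_1\|v\|_\infty\le v^\top\nabla^2F_n(\beta)v\le U\|v\|_1\|v\|_\infty\quad\text{for all }\beta\text{ and all }\|v\|_0\le2T. \tag{3}
$$
Section 4 shows that the upper inequality cannot hold. It also shows that the lower inequality forces $L_1=O(T^{-1/2})$, even if it is imposed only at $\beta^*$. Their bound is therefore no better than $\sqrt{q\log p/n}$.

Removing the factor $\sqrt q$ is a known difficulty in other models too. The coherence and sample invertibility conditions of Lounici (2008), Ye and Zhang (2010) and Huang et al. (2018) need $n$ of order at least $q^2$ for random designs. For generalized linear models, van de Geer (2014) works with the population Hessian and incurs a remainder of order $q\log p/n$. This gives the rate $\sqrt{\log p/n}$ when $q\lesssim\sqrt{n/\log p}$. Loh and Wainwright (2017) use a minimum signal condition to pass to the oracle estimator. For the LPRE loss, the oracle estimator itself can have error of order $q/n$ (Proposition 4.1).

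The closest results beyond square-root sparsity concern linear models. Javanmard and Montanari (2018) and Bellec and Zhang (2022) analyse the Lasso under Gaussian designs. Ndaoud and Tsybakov (2020), for support recovery, and Z. Chen et al. (2026), for $L_\infty$ error, use sample splitting under designs with independent entries. They need about $q\log p$ observations. Bradic et al. (2022) estimate one coefficient of a dense Gaussian linear model whose precision matrix has a sparse row. Bradic et al. (2019) treat non-Gaussian partially linear models under approximate sparsity. We know of no comparable result for a nonlinear score under a general unknown design.

This paper makes three contributions.

(i) We construct an estimator with $\|\nabla F(\hat\beta)\|_\infty=O(\sqrt{\log p/n})$ for every sub-Gaussian design. It allows any $q\le p$ for bounded signals, and $q$ up to the order $n/\log p$ for unbounded ones. Its iterations contract at a dimension-free rate.

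(ii) We deduce $L_\infty$ and sign recovery guarantees from a population invertibility constant, with no analogue of $U$ and only a moment condition on the errors. A least squares version gives coordinatewise bounds for linear models with non-Gaussian, arbitrarily correlated predictors.

(iii) We prove matching minimax lower bounds. We also show that neither VSAS nor the oracle LPRE estimator satisfies our upper bound.

Section 2 describes the algorithm, and Section 3 states its properties. Section 4 compares it with VSAS and the oracle estimator. Section 5 concludes, and the proofs are in the Appendix.

## 2. Methodology

Let $\Sigma=E(XX^\top)$, and let $e_j$ be the $j$th unit vector. For a positive semidefinite matrix $A$, put $\|v\|_A=(v^\top Av)^{1/2}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The score of one observation is
$$
\psi(\beta)=X\varphi'(X^\top\beta-\log y),
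$$
and $\psi_i(\beta)$ is its value at $(X_i,y_i)$. Given $Jb$ vectors, $\mathrm{MoM}_{J,b}$ divides them into $J$ blocks of size $b$ and returns the coordinatewise median of the block means.

Fix a failure probability $\delta\in(0,1)$ and a moment exponent $\nu\in(1,2]$, and put
$$
\ell=\log(10p/\delta),\qquad \gamma=1-1/\nu\in(0,1/2].
$$
Take disjoint subsamples $I_1,I_2,I_3$, each of size $n_0=\lfloor n/3\rfloor$. From $I_1$ we compute $Q=n_0^{-1}\sum_{i\in I_1}X_iX_i^\top$ and an initial value. The default is a basic optimal solution of the linear program
$$
\beta^{(0)}\in\arg\min_\beta\Big\{\frac1{n_0}\sum_{i\in I_1}|\log y_i-X_i^\top\beta|+\mu\|\beta\|_1\Big\}. \tag{4}
$$
It has at most $n_0$ non-zero entries. It need not be consistent, because $\log\varepsilon$ need not have conditional median zero.

The usual analysis makes $\nabla F_n(\hat\beta)$ small and then compares it with $\nabla F(\hat\beta)$. That comparison costs about $\|\hat\beta-\beta^*\|_1\sqrt{\log p/n}$, which causes the square-root restriction. We instead maintain an estimate $g^{(k)}$ of the population score. After each step, we estimate the *change* in the score from fresh observations. The resulting error is proportional to the length of the step, and we absorb it by raising a threshold $\lambda_k$. The steps then shrink geometrically. Hence the errors, the batch sizes and the active set sizes all have geometric sums.

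**Algorithm 1** Greedy rounding

*Input:* $v\in\mathbb R^p$, the matrix $Q$ and an integer $s\ge1$. If $v=0$, return $0$.

1. Put $x_j=\|v\|_1\operatorname{sign}(v_j)e_j$ for $j\in\operatorname{supp}(v)$, and put $z_0=0$.
2. For $i=1,\dots,s$, choose $j$ minimizing $\|z_{i-1}+x_j-v\|_Q$, and set $z_i=z_{i-1}+x_j-v$.

*Output:* $u=v+z_s/s$.

**Algorithm 2** Recursive score active set (RSAS)

*Input:* $\beta^{(0)}$, a step size $\tau\in(0,1/2]$ and a real number $T\ge1$.

Put $\rho=1-\tau$, $k_*=\lfloor\log_{1/\rho}T\rfloor$ and
$$
T_k=\rho^kT,\qquad N_k(v)=\big(\|v\|_Q^2+\|v\|_1^2/T_k\big)^{1/2},\qquad J_k=\lceil8(\ell+k)\rceil,\qquad b_k=\lceil T_k^{1/(2\gamma)}\rceil .
$$
Set $\lambda_0=0$ and $b=\lfloor n_0/J_0\rfloor$, and compute $g^{(0)}=\mathrm{MoM}_{J_0,b}\{\psi_i(\beta^{(0)})\}$ from $I_2$.

For $k=0,\dots,k_*-1$:

1. Compute $v^{(k)}\in\arg\min_v\{\tfrac12N_k(v)^2+v^\top g^{(k)}+\lambda_k\|v\|_1\}$ and $a_k=N_k(v^{(k)})$.
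2. Obtain $u^{(k)}$ by applying Algorithm 1 to $v^{(k)}$ with $s=\lceil T_k/\tau^2\rceil$. Its support is the active set.
3. Set $\beta^{(k+1)}=\beta^{(k)}+\tau u^{(k)}$ and $\lambda_{k+1}=\lambda_k+2a_k/\sqrt{T_k}$.
4. Using $J_kb_k$ unused observations from $I_3$, set
$$
g^{(k+1)}=g^{(k)}+\mathrm{MoM}_{J_k,b_k}\{\psi_i(\beta^{(k+1)})-\psi_i(\beta^{(k)})\}.
$$

*Output:* $\hat\beta=\beta^{(k_*)}$.

**Remark 2.1:** Step 1 is a convex quadratic program, and $k_*\le\tau^{-1}\log T$. The procedure therefore runs in polynomial time. Ties are resolved by any fixed measurable rule.

**Remark 2.2:** Several ingredients are known. Recursive gradient estimation is due to Nguyen et al. (2017) and Fang et al. (2018), and robust gradient estimation was studied by Prasad et al. (2020). Algorithm 1 is the greedy form of Maurey's approximation argument, due to Jones and Barron (see Barron, 1993). Estimator (4) was studied by Wang (2013). What we add is the coupling of the rising threshold with the norms $N_k$. It gives a contraction that tolerates $L_\infty$ errors in the score and needs no eigenvalue bound (Lemma A.4).

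## 3. Theoretical properties

We first bound the population score along the iterates and then convert the bound into an estimation error. We use the following conditions.

(A1) $\max_j\Sigma_{jj}\le1$, and $E\exp\{(X^\top v)^2/K^2\}\le2$ whenever $\|v\|_\Sigma\le1$.

(A2) $E(X\tilde\varepsilon)=0$, and $E(|\tilde\varepsilon|^\nu\mid X)\le\sigma^\nu$ almost surely.

(A3) There is a vector $\bar\beta$ with support $S$ such that $\|\beta^*-\bar\beta\|_\Sigma\le\eta$ and
$$
\phi(S):=\inf\big\{|S|\,\|v\|_\Sigma^2/\|v_S\|_1^2:\ v_S\ne0,\ \|v_{S^c}\|_1\le3\|v_S\|_1\big\}>0,
$$
with the convention $\phi(\emptyset)=1$.

**Remark 3.1:** Condition (A1) permits an intercept, dependent coordinates and any spectrum of $\Sigma$. Condition (A2) with $\nu=2$ covers the error laws (d1) and (d2) simulated by Ming et al. (2025), for which $\tilde\varepsilon$ is not sub-Gaussian. In (A3), $\phi(S)$ is the usual compatibility constant, and $\phi(S)\ge\lambda_{\min}(\Sigma)$. The algorithm does not use $\bar\beta$, $S$ or $q$.

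Define the population invertibility constant
$$
L(s,r)=\inf\Big\{\frac{\|\nabla F(\beta)\|_\infty}{\|\beta-\beta^*\|_\infty}:\ \beta\ne\beta^*,\ \|\beta\|_0\le s,\ \|\beta-\beta^*\|_\Sigma\le r\Big\}. \tag{5}
$$
It is a population analogue of the invertibility factors of Ye and Zhang (2010). If $\nabla^2F$ satisfies the lower inequality in (3) for $(s+q)$-sparse $v$, then integration from $\beta^*$ to $\beta$ and Hölder's inequality give $L(s,r)\ge L_1$. Unlike $L_1$, however, $L(s,r)$ can stay bounded away from zero as the sparsity grows.

**Lemma 3.1:** *Assume (A1), (A2) and $E(\tilde\varepsilon\mid X)=0$, and put $m(X)=E(\varepsilon\mid X)$. Let $X=\Gamma Z$, where $\Gamma$ is invertible and $E(ZZ^\top)=I$. The following hold for all $s$ and $r$.*

*(i) If the law of $Z$ is orthogonally invariant and $m(X)$ depends only on $\|Z\|_2$, then $L(s,r)\ge2/\|\Sigma^{-1}\|_\infty$.*

*(ii) If $E\{m(X)Z_j\mid Z_{-j}\}=0$ for every $j$, then $L(s,r)\ge2/(\|\Gamma^{-1}\|_\infty\|\Gamma^{-\top}\|_\infty)$.*

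**Remark 3.2:** Suppose that the errors are independent of $X$ and $E\tilde\varepsilon=0$. Independent standardized predictors then give $L(s,r)\ge2$. The Gaussian design with $\Sigma_{jk}=0.5^{|j-k|}$ gives $L(s,r)\ge2/3$. A Gaussian design with common correlation $\varrho\in[0,1)$ gives $L(s,r)\ge1-\varrho$, although its largest eigenvalue is at least $\varrho p$.

**Theorem 3.2:** *Assume (A1) and (A2) with $\sigma\le R$. There are positive constants $\tau,C_0,C$, depending only on $(K,R)$, with the following property. Let $T\ge1$ and $n\ge C_0\ell T^{1/(2\gamma)}$. Let $\beta^{(0)}$ be any initial value computed from $I_1$, and put*
$$
d_0=\|\beta^{(0)}-\beta^*\|_\Sigma,\qquad D=d_0+\sigma\sqrt T(\ell/n)^\gamma .
$$
*With probability at least $1-\delta/2$, if $d_0\le R$, then for all $k\le k_*$,*
$$
\|\beta^{(k)}-\beta^{(0)}\|_0\le CT,\qquad \|\beta^{(k)}-\beta^*\|_\Sigma\le CD,\qquad \|\nabla F(\beta^{(k)})\|_\infty\le C\big(\rho^k+T^{-1/2}\big)D. \tag{6}
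$$

Our main result follows by using the initial value (4).

**Theorem 3.3:** *Assume (A1)–(A3) with $\sigma+\eta\le R$. There are positive constants $\tau,C_0,C_1,C$, depending only on $(K,R)$, with the following property. Suppose that*
$$
n\ge C_0\ell\,\{1+|S|/\phi(S)\}. \tag{7}
$$
*Use (4) with $\mu=C_1\sqrt{\ell/n}$, and run Algorithm 2 with $T=\{n/(C_0\ell)\}^{2\gamma}$. With probability at least $1-\delta$,*
$$
\|\nabla F(\beta^{(k)})\|_\infty\le C(\sigma+\eta)\{\rho^k+(\ell/n)^\gamma\}\quad\text{for all }k\le k_*. \tag{8}
$$
*If $0<L\le L(n,C(\sigma+\eta))$, then on the same event*
$$
\|\beta^{(k)}-\beta^*\|_\infty\le\frac{C(\sigma+\eta)}{L}\Big\{\rho^k+\Big(\frac\ell n\Big)^\gamma\Big\},\qquad
\|\hat\beta-\beta^*\|_\infty\le r_n:=\frac{C(\sigma+\eta)}{L}\Big(\frac\ell n\Big)^\gamma. \tag{9}
$$

**Remark 3.3:** Take $\nu=2$ and $\delta=1/p$, with $p\geq 2$. Two choices of $\bar\beta$ are of particular interest.

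- With $\bar\beta=\beta^*$, the error is $O(\sigma L^{-1}\sqrt{\log p/n})$ whenever $n\gtrsim q\log p/\phi(S)$. Neither the constants nor the number of iterations depends on the size of $\beta^*$.
- With $\bar\beta=0$ and $\|\beta^*\|_\Sigma$ bounded, the error is $O(L^{-1}\sqrt{\log p/n})$ whenever $n\gtrsim\log p$. Here $q$ is unrestricted and may exceed $n$.

The dependence on $\eta$ has the same form as in the sketching bound of Charikar et al. (2004), where the measurements are chosen by the user. Theorem 3.3 uses invertibility over $n$-sparse vectors. If an $O(q)$-sparse initial value with $d_0=O(\sigma\sqrt{q\ell/n})$ is available, Theorem 3.2 with $T=q$ gives the same rate from invertibility over $O(q)$-sparse vectors.

**Corollary 3.4:** *On the event of Theorem 3.3, the following hold. For any $s\ge q$, keeping the $s$ entries of $\hat\beta$ that are largest in absolute value gives an $s$-sparse estimator with $L_\infty$ error at most $2r_n$. If every non-zero $|\beta_j^*|$ exceeds $2r_n$, then the $q$ largest entries identify the support and signs of $\beta^*$ exactly.*

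For errors independent of the predictors, as in the i.i.d. error setting of Ming et al. (2025), a least squares version gives an explicit bound for every centred design.

**Corollary 3.5:** *Assume (A1) and (A3), with $\Sigma$ invertible. Suppose that $E(X\log\varepsilon)=0$ and $E\{(\log\varepsilon)^2\mid X\}\le\sigma^2/4$. Run the procedure of Theorem 3.3 with $\varphi(u)=u^2$ and $\nu=2$. Under (7), with probability at least $1-\delta$,*
$$
|\hat\beta_j-\beta_j^*|\le C\|\Sigma^{-1}e_j\|_1(\sigma+\eta)\sqrt{\ell/n}\quad\text{for all }j.
$$
*All constants depend only on $K$, and no bound on $\sigma+\eta$ is needed.*

We turn to lower bounds. For $\sigma,L\in(0,1]$ and $q\ge1$, let $\mathcal P$ be the class of models (1) such that:

- (A1) holds with $K=2$, and the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$;
- (A2) holds, and $E(\tilde\varepsilon\mid X)=0$;
- $\|\beta^*\|_0\le q$, $\|\beta^*\|_\Sigma\le\sigma$ and $L(p,\infty)\ge L$.

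For $n\ge C_0\ell$, Theorem 3.3 with $\bar\beta=0$ gives the error bound $C\sigma L^{-1}(\ell/n)^\gamma$ uniformly over $\mathcal P$, with an absolute constant $C$.

**Theorem 3.6:** *Let $p$ exceed an absolute constant, let $n\ge\log p$, and let $\tilde\beta$ be any estimator.*

*(i) For every $\nu\in(1,2]$,*
$$
\sup_{P\in\mathcal P}P\Big\{\|\tilde\beta-\beta^*\|_\infty\ge\frac{\sigma}{32}\Big(\frac{\log p}{n}\Big)^\gamma\Big\}\ge\frac12 .
$$

*(ii) If $\nu=2$, $L\ge\sqrt{\log p/n}$ and $3L^{-1}\sqrt{n/\log p}\le\min(q,p^{1/3})$, then*
$$
\sup_{P\in\mathcal P}P\Big\{\|\tilde\beta-\beta^*\|_\infty\ge\frac{\sigma}{96L}\sqrt{\frac{\log p}{n}}\Big\}\ge\frac14 .
$$

Thus, for fixed $L$, the rate (9) is minimax over $\mathcal P$ for every moment exponent and every sparsity level. In the range of part (ii), its dependence on $L$ is optimal as well.

## 4. Examples and comparisons

The comparisons in this section are analytical.

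**Example 4.1 (condition (3)):** Suppose that the $j$th column of the design is non-zero. Then
$$
e_j^\top\nabla^2F_n(te_j)e_j=\frac2n\sum_iX_{ij}^2\cosh(tX_{ij}-\log y_i)\to\infty\quad\text{as }t\to\infty,
$$
so no finite $U$ exists. Next let $p>T$, $H=\nabla^2F_n(\beta^*)$ and $v=e_1+T^{-1/2}\sum_{j=2}^{T+1}\pm e_j$. The average of $v^\top Hv$ over the signs is at most $2\max_jH_{jj}$, while $\|v\|_1\|v\|_\infty=1+\sqrt T$. Hence
$$
L_1\le2\max_jH_{jj}/(1+\sqrt T).
$$
For the designs in Remark 3.2, with $\max_jH_{jj}$ bounded, (9) therefore improves the error bound of Ming et al. (2025) by a factor of order at least $\sqrt q$. Corollary 3.4 improves their minimum signal condition by the same factor.

**Example 4.2 (VSAS can be inconsistent):** Let $\beta^*=(4,2,0)^\top$. Let $X$ be a random sign times $(1,1,1)^\top$, $(1,-1,1)^\top$ or $(1,-1,-1)^\top$, chosen with probabilities $1/2,1/4,1/4$. Let $\varepsilon$ be independent of $X$, with $\log\varepsilon$ bounded and $E\varepsilon=E\varepsilon^{-1}=m$. Then
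$$
F(\beta)=\tfrac m2\{2\cosh(\beta_1+\beta_2+\beta_3-6)+\cosh(\beta_1-\beta_2+\beta_3-2)+\cosh(\beta_1-\beta_2-\beta_3-2)\}.
$$
This function is strongly convex, so Theorem 3.3 applies with a fixed $L>0$.

VSAS ranks the variables by $\sqrt{h_j}\,|\beta_j-t\,\partial_jF_n/h_j|$, where $h_j=\partial_j^2F_n$ and $t\in(0,1]$, and refits on the top $T$. Here every $h_j$ equals $F_n(\beta)$, and $|\partial_jF_n|\le h_j$. Take $T=q=2$ and start at zero. Since
$$
-\nabla F(0)=m(\sinh6+\sinh2,\ \sinh6-\sinh2,\ \sinh6)^\top,
$$
the first active set is $\{1,3\}$ with probability tending to one. The minimizer of $F$ on this set has $\beta_1-\beta_3=2$ and $\beta_1+\beta_3>4$, so both coefficients exceed one. By convexity and the law of large numbers, the sample refit converges to it. The active set then repeats. With probability tending to one, VSAS stops with error at least $2$, whatever its step size.

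Even a refit on the correct support can miss the optimal rate.

**Proposition 4.1:** *Let $X=(1,Z^\top)^\top$ with $Z\sim N(0,I_{p-1})$. Let $\varepsilon$ be independent of $X$ and have a fixed law, with $\log\varepsilon$ bounded and $E\varepsilon=E\varepsilon^{-1}=m$. Suppose that $\operatorname{supp}(\beta^*)=\{1,\dots,q\}$, where $q=\lfloor n^\vartheta\rfloor$, $\vartheta\in(1/2,1)$ and $q\le p\le n^2$. The minimizer $\hat\beta^o$ of $F_n$ on the true support satisfies*
$$
\hat\beta^o_1-\beta_1^*=\frac qn\Big\{\frac{E\varepsilon^{-2}-E\varepsilon^2}{4m^2}+o_P(1)\Big\}.
$$
*The RSAS estimator with $\nu=2$ and $\delta=1/n$ satisfies $\|\hat\beta-\beta^*\|_\infty=O_P(\sqrt{\log n/n})$.*

The constant in braces is non-zero if, for example, $\varepsilon$ equals $2$ with probability $16/25$ and $1/3$ otherwise. The oracle error is then of order at least $n^{\vartheta-1}$. Bias of order $q/n$ in M-estimation goes back to Huber (1973).

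## 5. Conclusion

Tracking the population score yields the minimax $L_\infty$ rate in multiplicative regression without square-root sparsity, Gaussian predictors or sub-Gaussian errors. The guarantees are for a new algorithm under random design. Its tuning uses $\nu$ and upper bounds on $K$ and $\sigma+\eta$. The constants for the LPRE loss grow quickly with these bounds and have not been optimized. We have not studied numerical performance or data-driven tuning.

## Appendix

Write $\|V\|_{L_a}=(E|V|^a)^{1/a}$ and $\mathcal B(r)=\{\beta:\|\beta-\beta^*\|_\Sigma\le r\}$. In the upper bounds we take $C_0\ge72$, so that $n_0\ge n/4$.

### A.1 Proof of Lemma 3.1

**Proof:** Put $\Delta=\beta-\beta^*$ and $w=\Gamma^\top\Delta$. We have $m(X)=E\{(\varepsilon+\varepsilon^{-1})/2\mid X\}\in[1,1+\sigma/2]$, and
$$
\nabla F(\beta)=2\Gamma G(w),\qquad G(w)=E\{m(X)Z\sinh(Z^\top w)\}.
$$

(i) Every orthogonal map fixing $w$ also fixes $G(w)$, so $G(w)=hw$ for a scalar $h$. Since $t\sinh t\ge t^2$, we have $w^\top G(w)\ge\|w\|_2^2$. Thus $\nabla F(\beta)=2h\Sigma\Delta$ with $h\ge1$, which gives the bound.

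(ii) The conditional mean assumption gives
$$
G_j(w)=E\big[m(X)Z_j\{\sinh(Z^\top w)-\sinh(Z^\top w-Z_jw_j)\}\big].
$$
By the mean value theorem, $G_j(w)=h_jw_j$ with $h_j\ge1$. Hence $\Delta=\frac12\Gamma^{-\top}\operatorname{diag}(h_j^{-1})\Gamma^{-1}\nabla F(\beta)$, which gives the bound. ∎

The proof of Theorem 3.2 rests on four lemmas.

**Lemma A.1:** *Assume (A1) and (A2) with $\sigma\le R$. Then $\nabla F(\beta^*)=0$ and $\max_j\|e_j^\top\psi(\beta^*)\|_{L_\nu}\le\sigma$. For each $r>0$ there is $M_r\ge2$, depending only on $(K,R,r)$, such that for all $\beta,\beta'\in\mathcal B(r)$:*

*(i) $\max_j\|e_j^\top\{\psi(\beta)-\psi(\beta')\}\|_{L_\nu}\le M_r\|\beta-\beta'\|_\Sigma$;*

*(ii) $\nabla F(\beta)-\nabla F(\beta')=H(\beta-\beta')$ for a symmetric matrix $H$ with $2\Sigma\preceq H\preceq M_r\Sigma$.*

**Proof:** The first two claims follow from $\psi(\beta^*)=X\tilde\varepsilon$. Put $\Delta=\beta-\beta^*$ and $\Delta'=\beta'-\beta^*$. Then $\psi(\beta)-\psi(\beta')=WXX^\top(\beta-\beta')$, where $W$ is the average of $\varphi''$ along the segment. Since $2\le\varphi''(u+h)\le(2+|\varphi'(u)|)e^{|h|}$,
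$$
2\le W\le(2+|\tilde\varepsilon|)\,e^{|X^\top\Delta|}e^{|X^\top\Delta'|}.
$$
Conditioning on $X$, and then using $\nu\le2$, Hölder's inequality and (A1), gives
$$
\|W(X^\top v)(X^\top w)\|_{L_\nu}\le(2+R)\|e^{|X^\top\Delta|}\|_{L_8}\|e^{|X^\top\Delta'|}\|_{L_8}\|X^\top v\|_{L_8}\|X^\top w\|_{L_8}\le M_r\|v\|_\Sigma\|w\|_\Sigma .
$$
This proves (i), and it proves (ii) with $H=E(WXX^\top)$. The same bounds justify differentiation under the expectation. ∎

The next lemma is the standard median-of-means bound; see Bubeck et al. (2013).

**Lemma A.2:** *Let $V_i$ be independent copies of $V\in\mathbb R^p$, with $\max_j\|e_j^\top V\|_{L_\nu}\le B$. Then $\|\mathrm{MoM}_{J,b}\{V_i\}-EV\|_\infty\le16Bb^{-\gamma}$ with probability at least $1-pe^{-J/8}$.*

**Proof:** For independent centred variables, $E|\sum Y_i|^\nu\le2\sum E|Y_i|^\nu$ (von Bahr & Esseen, 1965). So each coordinate of a centred block mean has $L_\nu$ norm at most $4Bb^{-\gamma}$. Its absolute value exceeds $16Bb^{-\gamma}$ with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half the blocks with probability at most $e^{-J/8}$. A union bound over the coordinates completes the proof. ∎

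**Lemma A.3:** *Assume (A1), and let $\omega=C_K\sqrt{\ell/n}$ for a sufficiently large $C_K$ depending only on $K$. The inequalities*
$$
\big|\|v\|_Q-\|v\|_\Sigma\big|\le\omega\|v\|_1\quad\text{for all }v, \tag{10}
$$
$$
\Big|\frac1{n_0}\sum_{i\in I_1}|X_i^\top v|-E|X^\top v|\Big|\le\omega\|v\|_1\quad\text{for all }v \tag{11}
$$
*fail with probabilities at most $2e^{-\ell}$ and $e^{-\ell}$, respectively.*

**Proof:** We use the matrix deviation inequality of Liaw et al. (2017). Let $A$ have $n_0$ independent isotropic rows with sub-Gaussian norm at most $K$, let $\mathcal T$ be bounded, and let $G$ be a standard normal vector. Then, with probability at least $1-2e^{-t^2}$,
$$
\sup_{x\in\mathcal T}\big|\|Ax\|_2-\sqrt{n_0}\|x\|_2\big|\le CK^2\Big(E\sup_{x\in\mathcal T}G^\top x+t\sup_{x\in\mathcal T}\|x\|_2\Big).
$$
Apply this on the range of $\Sigma$, with rows $\Sigma^{-1/2}X_i$, $t=\sqrt\ell$ and $\mathcal T=\{\Sigma^{1/2}v:\|v\|_1\le1\}$. The rows may be taken centred, since multiplying them by independent signs leaves $\|Ax\|_2$ unchanged. The set $\mathcal T$ has radius at most $1$ and Gaussian width at most $\sqrt{2\log(2p)}$. This gives (10).

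Let $W$ be the supremum of the left side of (11) over $\|v\|_1\le1$, and let $r_i$ be independent random signs. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $t>0$,
$$
Ee^{tW}\le E\exp\Big(4t\Big\|\frac1{n_0}\sum_{i\in I_1}r_iX_i\Big\|_\infty\Big)\le2p\exp(CK^2t^2/n_0).
$$
Chernoff's bound gives (11). ∎

For the analysis, define $v^{(k_*)}$, $a_{k_*}$ and $u^{(k_*)}$ by Steps 1 and 2 as well. Note that $T_k\ge1$ for $k\le k_*$. The following lemma is deterministic.

**Lemma A.4:** *Let $M\ge2$ and $\tau\le1/(32M)$. Suppose that $\max_j\Sigma_{jj}\le1$ and that (10) holds with $\omega\le\tau^2/\sqrt T$.*

*(i) For $k\le k_*$, we have $\|g^{(k)}\|_\infty\le\lambda_k+3a_k$, $\|u^{(k)}\|_\Sigma\le2a_k$ and $\|u^{(k)}\|_0\le2T_k/\tau^2$.*

*(ii) Suppose that $k<k_*$ and $g^{(k+1)}=g^{(k)}+\tau Hu^{(k)}+\zeta$, where $2\Sigma\preceq H\preceq M\Sigma$ and $\|\zeta\|_\infty\le a_k/\sqrt{T_k}$. Then $a_{k+1}\le\rho a_k$.*

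**Proof:** Drop the index $k$ from $g,v,u,a$ and $N$. By (10),
$$
\big|\|x\|_Q-\|x\|_\Sigma\big|\le\tau^2\|x\|_1/\sqrt{T_k}\le\tau^2N(x). \tag{12}
$$
In particular, $\|x\|_\Sigma\le(1+\tau^2)N(x)$ and $\max_jQ_{jj}^{1/2}\le2$.

(i) The KKT condition in Step 1 is $g+Qv=-(\lambda_k+\|v\|_1/T_k)z$ for some $z\in\partial\|v\|_1$. It implies
$$
\|g+Qv\|_\infty\le\lambda_k+a/\sqrt{T_k},\qquad a^2=-v^\top g-\lambda_k\|v\|_1. \tag{13}
$$
Since $\|Qv\|_\infty\le2\|v\|_Q\le2a$, we obtain $\|g\|_\infty\le\lambda_k+3a$.

If $v=0$, then $u=0$. Otherwise, in Algorithm 1, $v$ is the mean of the $x_j$ under the weights $|v_j|/\|v\|_1$. The weighted mean of $\|z_{i-1}+x_j-v\|_Q^2$ is therefore at most $\|z_{i-1}\|_Q^2+4\|v\|_1^2$. It follows that $\|u-v\|_Q\le2\|v\|_1/\sqrt s\le2\tau a$. Also, $u$ is an average of $s$ of the $x_j$, so $\|u\|_0\le s\le2T_k/\tau^2$ and $\|u\|_1\le\|v\|_1$. By (12),
$$
\|u-v\|_\Sigma\le2\tau a+2\tau^2a\le3\tau a. \tag{14}
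$$
Thus $\|u\|_\Sigma\le(1+\tau^2+3\tau)a\le2a$.

(ii) By (12), $|x^\top(Q-\Sigma)x|\le3\tau^2N(x)^2$ for every $x$. Since $N$ is a norm, polarization gives, for every $w$,
$$
|w^\top(Q-\Sigma)v|\le6\tau^2aN(w).
$$
Since $0\preceq\Sigma-\tau H\preceq(1-2\tau)\Sigma$,
$$
|w^\top(\Sigma-\tau H)v|\le(1-2\tau)(1+\tau^2)^2aN(w)\le(1-2\tau+3\tau^2)aN(w).
$$
By (14), $\tau|w^\top H(v-u)|\le6M\tau^2aN(w)$. Adding these three bounds yields
$$
|w^\top(Qv-\tau Hu)|\le\{1-2\tau+(9+6M)\tau^2\}aN(w)\le\rho aN(w). \tag{15}
$$
Now take $w=v^{(k+1)}$. Using (13) at steps $k+1$ and $k$, together with (15),
$$
\begin{aligned}
a_{k+1}^2&=-w^\top(g+Qv+\zeta)+w^\top(Qv-\tau Hu)-\lambda_{k+1}\|w\|_1\\
&\le\big(\lambda_k+2a/\sqrt{T_k}-\lambda_{k+1}\big)\|w\|_1+\rho aN_k(w).
\end{aligned}
$$
The first term vanishes by Step 3. Since $N_k(w)\le N_{k+1}(w)=a_{k+1}$, the claim follows. ∎

### A.2 Proof of Theorem 3.2

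**Proof:** *Constants.* Define, in this order,
$$
r=R+2(18M_R+16)R,\qquad M=M_r,\qquad \tau=\frac1{32M}.
$$
Take $C_0\ge\max(72/\tau^2,C_K^2/\tau^4)$. Since $1/(2\gamma)\ge1$, the sample size condition gives $\omega\le\tau^2/\sqrt T$. It also gives
$$
\sum_{k<k_*}J_kb_k\le\sum_{k\ge0}9\ell(1+k)\cdot2\rho^kT^{1/(2\gamma)}=\frac{18\ell T^{1/(2\gamma)}}{\tau^2}\le n_0,
$$
so $I_3$ contains enough observations. Finally, $b\ge n/(72\ell)\ge T^{1/(2\gamma)}$. Hence
$$
b^{-\gamma}\le\min\{T^{-1/2},\,9(\ell/n)^\gamma\}. \tag{16}
$$

*The good event.* Define
$$
\zeta^{(0)}=g^{(0)}-\nabla F(\beta^{(0)}),\qquad \zeta^{(k+1)}=g^{(k+1)}-g^{(k)}-\{\nabla F(\beta^{(k+1)})-\nabla F(\beta^{(k)})\}.
$$
The subsample $I_2$ is independent of $\beta^{(0)}$. The batch in Step 4 is independent of $(\beta^{(k)},\beta^{(k+1)})$. Apply Lemmas A.1 and A.2 conditionally on the earlier data, and use Lemma A.3. Outside an event of probability at most
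$$
2e^{-\ell}+pe^{-\ell}+p\sum_{k\ge0}e^{-\ell-k}\le5pe^{-\ell}=\delta/2,
$$
inequality (10) holds, and so do the implications
$$
d_0\le R\ \Longrightarrow\ \|\zeta^{(0)}\|_\infty\le16b^{-\gamma}(\sigma+M_Rd_0), \tag{17}
$$
$$
\beta^{(k)},\beta^{(k+1)}\in\mathcal B(r)\ \Longrightarrow\ \|\zeta^{(k+1)}\|_\infty\le16M\tau\|u^{(k)}\|_\Sigma/\sqrt{T_k}\qquad(k<k_*). \tag{18}
$$
We work on this good event and suppose that $d_0\le R$.

*The first step.* Put $\bar a=18M_Rd_0+16\sigma\sqrt T\,b^{-\gamma}$. By (16) and (17),
$$
\bar a\le(18M_R+16)R,\qquad \bar a\le CD,\qquad \|\zeta^{(0)}\|_\infty\le\bar a/\sqrt T.
$$
By (13) with $\lambda_0=0$, Lemma A.1(ii), (12), (16) and (17),
$$
a_0^2\le M_Rd_0\|v^{(0)}\|_\Sigma+\|\zeta^{(0)}\|_\infty\|v^{(0)}\|_1\le\big(2M_Rd_0+\sqrt T\|\zeta^{(0)}\|_\infty\big)a_0\le\bar aa_0 .
$$
Thus $a_0\le\bar a$.

*Induction.* Suppose that $k<k_*$ and $a_i\le\rho^i\bar a$ for all $i\le k$. By Lemma A.4(i), every $j\le k+1$ satisfies
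$$
\|\beta^{(j)}-\beta^*\|_\Sigma\le d_0+2\tau\sum_{i\le k}a_i\le d_0+2\bar a\le r. \tag{19}
$$
So (18) applies and gives $\|\zeta^{(k+1)}\|_\infty\le32M\tau a_k/\sqrt{T_k}=a_k/\sqrt{T_k}$. By Lemma A.1(ii), the hypotheses of Lemma A.4(ii) hold. Hence $a_{k+1}\le\rho^{k+1}\bar a$, which completes the induction.

*The three bounds.* Lemma A.4(i) gives $\|\beta^{(k)}-\beta^{(0)}\|_0\le\sum_i2T_i/\tau^2\le2T/\tau^3$. The second bound in (6) follows from (19). For the third, $1-\sqrt\rho\ge\tau/2$ gives
$$
\sum_{i<k}\frac{a_i}{\sqrt{T_i}}\le\frac{\bar a}{\sqrt T}\sum_{i\ge0}\rho^{i/2}\le\frac{2\bar a}{\tau\sqrt T}.
$$
The sum on the left equals $\lambda_k/2$, and it bounds $\sum_{i=1}^k\|\zeta^{(i)}\|_\infty$. Since $\nabla F(\beta^{(k)})=g^{(k)}-\sum_{i=0}^k\zeta^{(i)}$, Lemma A.4(i) yields
$$
\|\nabla F(\beta^{(k)})\|_\infty\le3\rho^k\bar a+\Big(1+\frac6\tau\Big)\frac{\bar a}{\sqrt T}. \qquad ∎
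$$

### A.3 Proof of Theorem 3.3

We first bound the error of the initial value. Large residuals are treated as adversarial outliers, in the spirit of Karmalkar and Price (2019).

**Lemma A.5:** *Assume (A1), (A3) and $E|\log\varepsilon|\le\sigma$. Let $\mu=4\omega$, and let (7) hold with $C_0$ sufficiently large in terms of $K$. With probability at least $1-\delta/2$, estimator (4) satisfies $d_0\le C_2(\sigma+\eta)$, where $C_2\ge1$ depends only on $K$.*

**Proof:** By Hölder's inequality and (A1), there is $\kappa\in(0,1]$, depending only on $K$, such that $E|X^\top v|\ge\kappa\|v\|_\Sigma$ for all $v$. Put
$$
B=32/\kappa^2,\qquad z_i=\log y_i-X_i^\top\bar\beta,\qquad O=\{i\in I_1:|z_i|>B(\sigma+\eta)\}.
$$
We have $E|z_i|\le\sigma+\eta$. By the inequalities of Markov and Hoeffding, $|O|\le2n_0/B$ except with probability $e^{-2n_0/B^2}\le e^{-\ell}$. This bound, (10) and (11) therefore hold together with probability at least $1-4e^{-\ell}\ge1-\delta/2$.

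Let $v=\beta^{(0)}-\bar\beta$. For real $z$ and $t$, we have $|z-t|-|z|\ge|t|-2\min(|z|,|t|)$. Using the Cauchy–Schwarz inequality on $O$,
$$
\begin{aligned}
\frac1{n_0}\sum_{i\in I_1}(|z_i-X_i^\top v|-|z_i|)&\ge\kappa\|v\|_\Sigma-\omega\|v\|_1-2B(\sigma+\eta)-2\sqrt{2/B}\,\|v\|_Q\\
&\ge\frac\kappa2\|v\|_\Sigma-2\omega\|v\|_1-2B(\sigma+\eta).
\end{aligned}
$$
By optimality in (4), the left side is at most $4\omega(\|v_S\|_1-\|v_{S^c}\|_1)$. Therefore
$$
\frac\kappa2\|v\|_\Sigma\le2B(\sigma+\eta)+2\omega(3\|v_S\|_1-\|v_{S^c}\|_1).
$$
If the last term is positive, (A3) and (7) bound it by $6\omega\sqrt{|S|/\phi(S)}\,\|v\|_\Sigma\le\kappa\|v\|_\Sigma/4$. In either case, $\|v\|_\Sigma\le8B(\sigma+\eta)/\kappa$. Finally, $d_0\le\|v\|_\Sigma+\eta$. ∎

**Proof of Theorem 3.3:** Take $C_1=4C_K$. Since $|\log\varepsilon|\le|\tilde\varepsilon|/2$, Lemma A.5 applies. Use Theorem 3.2 with $C_2R$ in place of $R$, and take $C_0$ large enough for both results. Their events hold together with probability at least $1-\delta$. The choice of $T$ gives
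$$
D\le(C_2+1)(\sigma+\eta),\qquad T^{-1/2}\le\sqrt{C_0}\,(\ell/n)^\gamma .
$$
So (6) implies (8), and also $\beta^{(k)}\in\mathcal B(C(\sigma+\eta))$.

Since $T\le n/(C_0\ell)$, a sufficiently large $C_0$ ensures $\|\beta^{(k)}\|_0\le n_0+2T/\tau^3\le n$. Definition (5) now gives the first bound in (9). The second follows, after enlarging $C$, from $\rho^{k_*}\le2/T\le2T^{-1/2}$. ∎

### A.4 Proofs of Corollaries 3.4 and 3.5

**Proof of Corollary 3.4:** Retained coordinates have error at most $r_n$. Suppose that a coordinate $j$ with $\beta_j^*\ne0$ is discarded. Since $s\ge q$, some retained coordinate $i$ has $\beta_i^*=0$. Then $|\hat\beta_j|\le|\hat\beta_i|\le r_n$, so $|\beta_j^*|\le2r_n$.

Under the minimum signal condition, $|\hat\beta_j|>r_n$ on the support, with the correct sign. Elsewhere $|\hat\beta_j|\le r_n$. ∎

**Proof of Corollary 3.5:** For $\varphi(u)=u^2$, we have
$$
\psi(\beta^*)=-2X\log\varepsilon,\qquad \psi(\beta)-\psi(\beta')=2XX^\top(\beta-\beta').
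$$
So the conclusions of Lemma A.1 hold with $M_r$ depending only on $K$. Lemma A.5 also applies. The proof of (8) uses the loss only through Lemma A.1, and its constants depend on $R$ only through the numbers $M_r$. Hence (8) holds with constants depending only on $K$. Now take $k=k_*$ and use $\hat\beta-\beta^*=\frac12\Sigma^{-1}\nabla F(\hat\beta)$. ∎

### A.5 Proof of Theorem 3.6

**Proof:** (i) We adapt the rare-event construction for heavy-tailed means (Devroye et al., 2016). Let $X$ be uniform on $\{-1,1\}^p$, and put $\pi=\log p/(4n)\le1/4$. Define $\theta,B>0$ by
$$
2\sinh\theta=\frac{\sigma\pi^\gamma}{2(1-\pi)},\qquad 2\sinh B=\frac\sigma2\pi^{-1/\nu}.
$$
Under $P_j$, let $\log y=\iota(\theta+B)X_j$, where $\iota$ is Bernoulli$(\pi)$ and independent of $X$.

With $\beta^*=\theta e_j$, the variable $\tilde\varepsilon$ equals $2X_j\sinh\theta$ when $\iota=0$ and $-2X_j\sinh B$ when $\iota=1$. So $E(\tilde\varepsilon\mid X)=0$, and
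$$
E(|\tilde\varepsilon|^\nu\mid X)=(\sigma/2)^\nu\big[1+\{\pi/(1-\pi)\}^{\nu-1}\big]\le\sigma^\nu .
$$
The function $m(X)$ is constant, so Lemma 3.1(ii) gives $L(p,\infty)\ge2$. Also $\sigma(\log p/n)^\gamma/16\le\theta\le\sigma$. Thus $P_j\in\mathcal P$.

Let $j$ be uniform on $\{1,\dots,p\}$. The pairs $(X_i,\iota_i)$ are independent of $j$. Given them, $y_i$ is constant if $\iota_i=0$ and takes at most two values otherwise. The mutual information between $j$ and the data is therefore at most $n\pi\log2$. By Fano's inequality, every estimate of $j$ errs with probability at least $1-(\log2)/4-\log2/\log p\ge1/2$. An $L_\infty$ error below $\theta/2$ would identify $j$, and (i) follows.

(ii) We use a Gaussian mixture of the type in Ren et al. (2015) and Cai and Guo (2017), calibrated to $L$. Put
$$
h=\tfrac14\sqrt{\log p/n},\qquad s=\lfloor1/(2Lh)\rfloor,\qquad a=sh^2.
$$
The assumptions give $h/(4L)\le a\le1/8$ and $s+1\le\min(q,p^{1/3})$.

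Write $X=(X_1,W^\top)^\top$ and $\log y=\sigma z/3$. Under $P_u$, let $(X_1,z,W)$ be centred Gaussian with
$$
\operatorname{Var}\{(X_1,z)^\top\}=I_2,\qquad \operatorname{Var}(W)=I_{p-1},\qquad \operatorname{Cov}(W,X_1)=\operatorname{Cov}(W,z)=u.
$$
Under $P_0$, we have $\beta^*=0$ and $\Sigma=I$. If $u$ has $s$ entries equal to $h$ and all others zero, direct inversion gives
$$
\beta^*=\frac{\sigma}{3(1-a)}\begin{pmatrix}-a\\u\end{pmatrix},\qquad \|\Sigma^{-1}\|_\infty=\frac{1+sh}{1-a}\le\frac2L .
$$
The eigenvalues of $\Sigma$ are $1$ and $1\pm\sqrt a$. In all these models, $\|\beta^*\|_\Sigma\le\sigma/3$, and $\log\varepsilon$ is centred normal, independent of $X$, with variance at most $\sigma^2/9$. Hence $E\tilde\varepsilon^2\le2(e^{2\sigma^2/9}-1)\le\sigma^2$. By Lemma 3.1(i), all these models belong to $\mathcal P$.

Form $s$ disjoint groups of $d=\lfloor(p-1)/s\rfloor\ge p/(2s)$ coordinates. Draw the support of $u$ by choosing one coordinate uniformly from each group, and let $\bar P=E_uP_u^{\otimes n}$.

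The covariance matrix of $(X_1,z,W)$ is $I+A_u$, where $A_u=fu^\top+uf^\top$. Here $f$ indicates the coordinates $X_1$ and $z$, and $u$ is padded with zeros. The operator norm of $A_u$ is $\sqrt{2a}\le1/2$. Gaussian integration gives
$$
\int\frac{dP_u\,dP_{u'}}{dP_0}=\det(I-A_uA_{u'})^{-1/2}=(1-2u^\top u')^{-1}\le e^{4u^\top u'} .
$$
For independent draws $u$ and $u'$, the variable $u^\top u'/h^2$ is Binomial$(s,1/d)$. Since $4nh^2=\frac14\log p$,
$$
1+\chi^2(\bar P,P_0^{\otimes n})\le\exp(sp^{1/4}/d)\le\exp(2p^{-1/12})\le2
$$
for large $p$. The total variation distance is thus at most $1/2$.

Under $P_0$ we have $\beta_1^*=0$. Under every component of $\bar P$,
$$
\beta_1^*\le-\frac{\sigma a}3\le-\frac{\sigma}{48L}\sqrt{\frac{\log p}n}.
$$
Any test between $P_0^{\otimes n}$ and $\bar P$ has error probabilities summing to at least $1/2$. An estimation error below half this separation yields a correct test, which proves (ii). ∎

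### A.6 Proof of Proposition 4.1

**Proof:** For $\beta-\beta^*=(t,w^\top)^\top$, Gaussian integration gives
$$
\nabla F(\beta)=2me^{\|w\|_2^2/2}(\sinh t,\ w^\top\cosh t)^\top .
$$
So $L(p,\infty)\ge2$. Since $\Sigma=I$ and $q\log n=o(n)$, Theorem 3.3 with $\bar\beta=\beta^*$ gives the claim for RSAS.

For the oracle estimator, let $x_i=(1,z_i^\top)^\top$ contain the first $q$ predictors. Put $c_i=(\varepsilon_i^{-1}+\varepsilon_i)/2$ and $s_i=\tilde\varepsilon_i/2$. The oracle error $\Delta\in\mathbb R^q$ minimizes
$$
f(\Delta)=\frac1n\sum_i\cosh(x_i^\top\Delta-\log\varepsilon_i).
$$
For each of the bounded weight sequences $w_i=1$, $c_i$ and $s_i$, Bernstein's inequality on a $1/4$-net of the sphere gives
$$
\Big\|\frac1n\sum_iw_ix_ix_i^\top-(Ew_1)I\Big\|_{\rm op}=O_P(\sqrt{q/n}). \tag{20}
$$
Also, $\max_i\|x_i\|_2^2=O_P(q)$ and $\|\nabla f(0)\|_2=O_P(\sqrt{q/n})$.

We bound the fitted values by a standard leave-one-out argument. Let $f_{(i)}$ omit the $i$th summand, and let $\Delta_{(i)}$ minimize it. With probability tending to one, $f$ and all the $f_{(i)}$ are $1/2$-strongly convex, because $\cosh\ge1$. Hence $\|\Delta\|_2$ and $\max_i\|\Delta_{(i)}\|_2$ are $O_P(\sqrt{q/n})$. Since $x_i$ is independent of $\Delta_{(i)}$,
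$$
\max_i|x_i^\top\Delta_{(i)}|=O_P(\sqrt{q\log n/n})=o_P(1).
$$
Strong convexity gives $\|\Delta-\Delta_{(i)}\|_2\le2\|\nabla f(\Delta_{(i)})\|_2=O_P(\sqrt q/n)$, uniformly in $i$. So $h_i=x_i^\top\Delta$ satisfies
$$
\max_i|h_i|=o_P(1),\qquad \frac1n\sum_ih_i^2=O_P(q/n).
$$
By (20), the Hessian of $f$ is then $mI+o_P(1)$ in operator norm, uniformly on the segment from $0$ to $\Delta$. Therefore
$$
\Big\|\Delta+\frac1{mn}\sum_is_ix_i\Big\|_2=o_P(\sqrt{q/n}). \tag{21}
$$

Expanding the first coordinate of $\nabla f(\Delta)=0$ gives
$$
0=\frac1n\sum_is_i+\frac1n\sum_ic_ih_i+\frac1{2n}\sum_is_ih_i^2+o_P(q/n).
$$
The first term is $O_P(n^{-1/2})=o_P(q/n)$. The third is $o_P(q/n)$ by (20), since $Es_1=0$. Using (21) and $\|n^{-1}\sum_ic_iz_i\|_2=O_P(\sqrt{q/n})$, we obtain
$$
\{m+o_P(1)\}\Delta_1=\frac1m\Big(\frac1n\sum_ic_iz_i\Big)^\top\Big(\frac1n\sum_is_iz_i\Big)+o_P(q/n).
$$
Given the errors, the inner product is a sum of $q-1$ independent terms, each with mean $n^{-2}\sum_ic_is_i$ and variance $O(n^{-2})$. It therefore equals $(q/n)\{E(c_1s_1)+o_P(1)\}$. Since $E(c_1s_1)=(E\varepsilon^{-2}-E\varepsilon^2)/4$, the result follows. ∎
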